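# On the Number of Views Needed for Consistent Structure from Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure from motion algorithms use many more points than the geometry requires, in the hope that measurement errors will cancel. We determine when this hope is justified if the errors are known only to be independent across points and views, with zero mean and bounded variance. We consider uncalibrated perspective cameras with distinct centers, and bounded scenes that are seen in all views and do not lie on a cubic surface. With six or more views, a linear algorithm recovers the cameras from $m$ points, up to a projective transformation, with error of order $m^{-1/2}$. This holds for every such scene and at every noise level. With four or five views, the algorithm succeeds for generic scenes, but no algorithm succeeds for all scenes. With two or three views, suitable noise makes every scene indistinguishable from one seen by different cameras. We also show that, for small bounded noise and scenes that avoid the baselines, a refinement of the six-view estimator is exactly consistent and has the first-order covariance of bundle adjustment.

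## 1 Introduction

A few exact point correspondences determine the relative placement of a set of cameras. Measured correspondences are not exact, so one collects as many as possible. It is not obvious that this removes the error. Each new point brings unknown coordinates of its own, and in such problems even maximum likelihood can converge to a wrong answer [13].

Zhang and Tomasi [19] showed that noise can be averaged out in instantaneous motion estimation. They allow an unknown noise distribution that changes from point to point. Their argument requires the noise to be isotropic, and it uses the fact that the possible velocities at an image point form a straight line. They close by suggesting that consistency be studied for more general structure from motion methods.

In the general problem, both ingredients are missing. The possible tracks of a point form a curved variety. Moreover, the error of a feature depends on the local image pattern, so its covariance is anisotropic and varies with the point and the view. We therefore ask whether *any* algorithm is consistent when the errors are merely independent, with zero mean and bounded variance.

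The answer depends on the number $n$ of views. For uncalibrated cameras with distinct centers, and for bounded scenes that are seen in all views and do not lie on a cubic surface, we prove the following.

| Views | Can arbitrary zero-mean noise be averaged out? |
|---|---|
| $n=2,3$ | For no scene |
| $n=4,5$ | For generic scenes, but not for all |
| $n\ge 6$ | For every scene, by a linear algorithm, at rate $m^{-1/2}$ |

The last line needs neither small noise nor cameras in general position. In particular, it covers motion along a straight line. The negative statements apply to all algorithms. They use noise as large as the image of the scene, and they do not exclude consistency from fewer views when more is known about the noise.

Section 2 formulates the problem, and Section 3 reviews earlier work. Section 4 proves the results in the table. It also shows that, with ten views and a mild condition on the scene, noise creates no ambiguity that is absent from exact data. Section 5 compares the accuracy of a refined estimator with that of bundle adjustment, and Section 6 concludes.

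## 2 Problem Statement

A *configuration* $P=(P_1,\dots,P_n)$ consists of real $3\times4$ matrices of rank three. The center $c_j$ spans the kernel of $P_j$. We always assume that the centers are distinct points of projective space.

World points are written as $X\in\mathbb R^4$ with last coordinate 1. The depth $Z_j(X)$ is the third entry of $P_jX$, and the image of $X$ in view $j$ is

$$x_j(X)=P_jX/Z_j(X).$$

A *scene* is a probability distribution $\mu$ of world points with compact support, on which all depths are positive. It is *non-degenerate* if no nonzero cubic form vanishes on its support. Twenty generic points form a non-degenerate scene, as do patches of four different planes.

Points $X_1,\dots,X_m$ are drawn independently from $\mu$, and we observe the tracks

$$y_{ij}=x_j(X_i)+\varepsilon_{ij}\qquad(i=1,\dots,m;\ j=1,\dots,n). \tag{1}$$

The noise $\varepsilon_{ij}$ has third entry zero. The goal is to estimate $P$ when $\mu$ and the noise distributions are unknown.

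Two configurations are *equivalent* if $P'_j=\lambda_jP_jH$ for nonzero scalars $\lambda_j$ and an invertible matrix $H$. Only the equivalence class can be recovered. Let $F$ be the fundamental matrix of the first two views, so that $x_2^TFx_1=0$, and let $F^Te=0$. Every class has a *normal form* [8, Chapter 9]

$$P_1=[\,I\mid 0\,],\quad P_2=[\,[e]_\times F\mid e\,],\quad \|F\|=\|e\|=\|P_3\|=\dots=\|P_n\|=1. \tag{2}$$

It is unique up to finitely many choices of sign. Here $[e]_\times y=e\times y$, and all norms are Euclidean. We measure error by the smallest distance $d(P,P')$ between normal forms, which is a metric on classes.

If two equivalent configurations have the same first two cameras, then $H$ is a multiple of the identity. Their remaining cameras are therefore proportional.

For a set $A$ of views, write $y_{iA}=\bigotimes_{j\in A}y_{ij}$. Our analysis is based on the *moment tensor* and its empirical version,

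$$M(P,\mu)=\int x_1(X)\otimes\dots\otimes x_n(X)\,d\mu,\qquad \hat M=\frac1m\sum_{i=1}^m y_{i1}\otimes\dots\otimes y_{in}. \tag{3}$$

Since third coordinates equal 1, these tensors contain the corresponding tensors of every subset of the views.

## 3 Previous Work

### 3.1 Exact Data

The tracks that a configuration can produce satisfy multilinear constraints [8]. Their Zariski closure is called the *multiview variety*. For distinct centers, its ideal is generated by bilinear and trilinear forms [1, Theorem 3.7]. Hartley and Kahl [7] study the scenes for which exact data do not determine the cameras. The ambiguities of Section 4.4 are of another kind, since they occur for scenes that are unambiguous without noise.

### 3.2 Algorithms for Noisy Data

Bundle adjustment [17] minimizes the reprojection error over cameras and points. Its statistical theory, and that of related corrections, mostly uses expansions in the noise level with covariances known up to scale [10, 12, 14].

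Exact consistency is known under additional information about the noise. Zhang and Tomasi [19] assume isotropic errors in image velocities. Kukush, Markovsky, and Van Huffel [11] estimate the fundamental matrix when the error covariance is known up to a factor. Zeng et al. [18] obtain the rate $m^{-1/2}$ for two calibrated views with identically distributed isotropic Gaussian noise in one image. Deconvolution with an unknown noise law [6] requires the noise to be independent of the point. None of these assumptions is made here.

### 3.3 Instruments and Moments

Multiplying a residual by an independent measurement is the method of instrumental variables [15], which has also been applied to polynomial models [9]. Conditional independence is used in a similar way to identify linear factor models [4] and finite mixtures [3]. We borrow this idea.

Results on instruments normally assume a rank condition. Our main task is to prove that six perspective views always supply the required rank, and that nothing can replace it with fewer views. To our knowledge, these thresholds have not been determined before.

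## 4 Consistency

**Definition 1** *Noise is* admissible *if the tracks are independent and, given $X_i$, the vectors $\varepsilon_{i1},\dots,\varepsilon_{in}$ are independent, with mean zero and second moment at most $\sigma^2$ for some finite $\sigma$. An estimator $\hat P$ is* consistent at $(P,\mu)$ *if $d(\hat P,P)\to0$ in probability as $m\to\infty$, for every admissible noise.*

The distribution of $\varepsilon_{ij}$ may depend arbitrarily on $i$, $j$, and $X_i$. It need not be symmetric, and $\sigma$ is unknown.

Following the division used in [19], we treat infinite-sample unbiasedness and finite-sample convergence separately. Before doing so, we identify the information that admissible noise cannot destroy.

### 4.1 Noise model

Call $(P,\mu)$ and $(P',\mu')$ *indistinguishable* if admissible noises can be chosen for them so that the observed tracks have the same distribution. If $P$ and $P'$ are inequivalent, no estimator can then be consistent at both.

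**Theorem 1** *Under admissible noise, $E\hat M=M(P,\mu)$. Two pairs are indistinguishable if and only if they have the same moment tensor.*

*Proof.* Conditional independence gives $E[\bigotimes_j y_{ij}\mid X_i]=\bigotimes_j x_j(X_i)$. This proves the first statement and the "only if" part.

For the converse, take a triangle with vertices $a_1,a_2,a_3$ that contains all images of both scenes. The barycentric coordinates $\beta_k(x)$ are linear functions of the homogeneous image point $x$. Independently in each view, report $a_k$ with probability $\beta_k(x_j(X))$. This noise is bounded and has mean zero. The probability of the track $(a_{k_1},\dots,a_{k_n})$ is

$$\int\prod_j\beta_{k_j}(x_j(X))\,d\mu=\langle\beta_{k_1}\otimes\dots\otimes\beta_{k_n},M\rangle,$$

which depends only on $M$. □

Adding the same independent Gaussian noise to both models shows that the converse also holds for noise with a smooth density.

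We next describe the tensors that a configuration can produce. Let $T$ be a multilinear form in a set $A$ of views. Its *pullback* is the homogeneous polynomial $T^P(X)=T((P_jX)_{j\in A})$. It satisfies

$$\langle T,M\rangle=\int\frac{T^P(X)}{\prod_{j\in A}Z_j(X)}\,d\mu. \tag{4}$$

Let $I_A$ be the space of forms of degree $|A|$ that vanish at $c_j$ for all $j\in A$. The following fact is known in algebraic language [2, 5]. We include a direct proof.

**Lemma 1** *The pullbacks of multilinear forms in the views $A$ are exactly the elements of $I_A$. If $|A|=k$, then $\dim I_A=\binom{k+3}{3}-k$. For $k=1,2,3$, the dimensions are $3,8,17$.*

*Proof.* Products of linear forms show that forms of degree at least $s-1$ can take arbitrary values at $s$ distinct projective points. This gives the dimension. Pullbacks clearly belong to $I_A$.

For the converse, let $A=\{1,\dots,k\}$ and use induction, the case $k=1$ being immediate. A form $p\in I_A$ vanishes at $c_k$, so $p=q(X)\cdot P_kX$ for a vector $q$ of forms of degree $k-1$. For $j<k$, the vector $q(c_j)$ is orthogonal to $P_kc_j\ne0$. Hence $q(c_j)=g_j\times P_kc_j$ for some $g_j$.

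Choose a vector $g$ of forms of degree $k-2$ with $g(c_j)=g_j$, and replace $q$ by $q-g\times P_kX$. This leaves $p$ unchanged and puts the entries of $q$ in $I_{\{1,\dots,k-1\}}$. □

Let $L_P$ be the linear span of the tensors $\bigotimes_jP_jX$. It contains $M(P,\mu)$, and its annihilator is $\{T:T^P=0\}$. By Lemma 1, its dimension is the same for all configurations. It therefore varies analytically with $P$.

### 4.2 Infinite-sample unbiasedness

Least squares multiplies a residual by itself, which brings in the unknown noise covariance. We instead multiply each residual by measurements from views that it does not involve. Let $n\ge4$ and $\nu=\min(n,6)$. The *linear estimator* has three stages.

**Stage 1.** For $A=\{1,2\}$ and for $A=\{1,3\}$, let $B=\{1,\dots,\nu\}\setminus A$. Form the linear map

$$T\mapsto\frac1m\sum_i\langle T,y_{iA}\rangle\,y_{iB} \tag{5}$$

on the nine-dimensional space of bilinear forms. Keep the pair whose second smallest singular value is larger, and renumber the views so that it is $\{1,2\}$. Take a unit right singular vector for the smallest singular value as the estimate of $F$. Reduce it to rank two by truncating its singular value decomposition, normalize it, and form $P_1,P_2$ as in (2).

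**Stage 2.** For $w\in\mathbb R^3$, define the bilinear triangulation map

$$Y_w(y_1,y_2)=\big((h\cdot e)\,y_1,\ -h\cdot[e]_\times Fy_1\big)\in\mathbb R^4,\qquad h=w\times y_2.$$

Since $h\cdot y_2=0$, substitution of (2) gives

$$Y_w(P_1X,P_2X)=\ell_w(X)\,X,\qquad \ell_w(X)=\det(w,P_2X,e). \tag{6}$$

As $w$ varies, $\ell_w$ ranges over the two-dimensional space of linear forms that vanish at $c_1$ and $c_2$.

**Stage 3.** For each $j\ge3$, let $B$ consist of the first $\nu-3$ views outside $\{1,2,j\}$. Estimate $P_j$ by a unit right singular vector for the smallest singular value of

$$\Pi\mapsto\Big(\frac1m\sum_i\big[y_{ij}\times \Pi\,Y_w(y_{i1},y_{i2})\big]\otimes y_{iB}\Big)_{w}. \tag{7}$$

Here $\Pi$ is a $3\times4$ matrix and $w$ runs over the standard basis. Finally, restore the original numbering. If the result is not a configuration, return any fixed one.

The estimator depends on the data only through $\hat M$. It uses $O(nm)$ arithmetic operations and $O(n)$ singular value decompositions of bounded size.

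If $\hat M$ is replaced by a tensor in $L_P$, the true fundamental matrix lies in the kernel of (5). With the true first two cameras, the true $P_j$ lies in the kernel of (7).

**Definition 2** *A tensor in $L_P$ is* regular *if at least one of the two maps (5) has a one-dimensional kernel and, for both choices of the initial pair, all maps (7) formed with the true cameras have one-dimensional kernels.*

On a regular tensor, the linear estimator returns the class of $P$ exactly. The next theorem is the central result of the paper.

**Theorem 2** *If $n\ge6$ and $\mu$ is non-degenerate, then $M(P,\mu)$ is regular.*

*Proof.* Each of the maps involves six views. For those views, define

$$(p,q)=\int\frac{p(X)q(X)}{\prod_kZ_k(X)}\,d\mu.$$

Depths are positive and $\mu$ is non-degenerate, so this is an inner product on the twenty-dimensional space of cubic forms. For any three views $B$, Lemma 1 gives

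$$\dim I_B^\perp=3. \tag{8}$$

*Step 1: The two maps (5) cannot both have an extra null vector.*

Let $B=\{4,5,6\}$. Suppose that the map for $\{1,2\}$ has a null vector that is not a multiple of the fundamental matrix. By Lemma 1, pullback has a one-dimensional kernel on bilinear forms. The pullback $Q$ of this null vector is therefore nonzero.

By (4) and Lemma 1, $(Qu,q)=0$ for all $u\in I_{\{3\}}$ and $q\in I_B$. Comparing dimensions with (8) gives $Q\,I_{\{3\}}=I_B^\perp$.

An extra null vector for $\{1,3\}$ would likewise give $Q'I_{\{2\}}=I_B^\perp$. Both $Q$ and $Q'$ would then be greatest common divisors of the elements of $I_B^\perp$, and hence proportional. It would follow that $I_{\{2\}}=I_{\{3\}}$, although $c_2$ and $c_3$ are distinct.

*Step 2: No map (7) has an extra null vector.*

We use the original world coordinates, absorbing the change to (2) into $\Pi$. Suppose that a null vector $\Pi$ is not a multiple of $P_j$. Let $\mathcal W$ be the span of the three quadratic entries of

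$$W(X)=P_jX\times\Pi X.$$

The entries of $P_jX$ are independent linear forms, so $W=0$ would force $\Pi$ to be a multiple of $P_j$. Nor can $W$ equal a nonzero polynomial times a fixed vector $a\ne0$, since this would give $a\cdot P_jX\equiv0$. Thus $\dim\mathcal W\ge2$.

Let $\ell_1,\ell_2$ be a basis of the linear forms vanishing at $c_1,c_2$, and let $B$ be the three views used in (7). By (4) and (6), both $\ell_1\mathcal W$ and $\ell_2\mathcal W$ lie in $I_B^\perp$. By (8), they intersect:

$$\ell_1W'=\ell_2W''\ne0\qquad\text{for some }W',W''\in\mathcal W.$$

Hence $W''=\ell_1v$ for a nonzero linear form $v$, and so $\ell_1^2v\in I_B^\perp$.

Any three centers lie on a plane. Let $\pi\ne0$ be a linear form vanishing at the centers of $B$. Then $\pi^2v\in I_B$, and

$$0=(\ell_1^2v,\ \pi^2v)=(\ell_1\pi v,\ \ell_1\pi v)>0.$$

This contradiction completes the proof. □

With fewer views this positivity argument is unavailable, but its conclusion usually remains true.

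**Theorem 3** *Let $n=4$ or $5$. For every configuration $P$, all tensors in $L_P$ outside the zero set of a nonzero polynomial on $L_P$ are regular. For each $k\ge8$, almost every choice of positions and weights for a scene of $k$ points gives a regular tensor.*

*Proof.* See Appendix A. □

### 4.3 Finite-sample convergence

Regularity turns convergence of $\hat M$ into convergence of the cameras.

**Theorem 4** *Let $n\ge4$, and suppose that $M(P,\mu)$ is regular. Let $b$ bound all $\|x_j\|$ on the scene. There is a constant $C$, depending only on $(P,\mu)$, such that for every admissible noise, every $m$, and every $t>0$, the linear estimator satisfies*

$$\Pr[d(\hat P,P)>t]\le\frac Cm\left[(b^2+\sigma^2)^n+\frac{(b^2+\sigma^2)^n-b^{2n}}{t^2}\right]. \tag{9}$$

*In particular, if $n\ge6$, it is consistent with error $O_p(m^{-1/2})$ for every configuration and every non-degenerate scene.*

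*Proof.* See Appendix B. □

The first term in (9) bounds the probability that $\hat M$ is far from $M$. The second shows that, for bounded $\sigma$, the error is otherwise of order $\sigma/\sqrt m$.

Some common scenes, such as three walls meeting at a corner, lie on a cubic surface. They can be handled with more views. Call $(P,\mu)$ *non-ambiguous* if its exact tracks are not all contained in the multiview variety of an inequivalent configuration. This is a condition on noise-free data alone.

**Theorem 5** *Let $n\ge10$. Assume that, for any seven centers, the intersection of all quadrics through them has $\mu$-measure zero. If $M(P,\mu)\in L_{P'}$, then all exact tracks of $(P,\mu)$ lie in the multiview variety of $P'$.*

*Consequently, if $(P,\mu)$ is also non-ambiguous, minimizing $\operatorname{dist}(\hat M,L_{P'})$ over any compact set of configurations containing $P$ gives an estimator that is consistent at $(P,\mu)$.*

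*Proof.* Let $T$ be a bilinear or trilinear form in views $A$ with $T^{P'}=0$. Multiplying by the third coordinate of another view if necessary, we may assume that $|A|=3$. Put $p=T^P$.

Choose seven other views $B$, and a quadratic form $h$ vanishing at their centers. The form $ph^2$ belongs to $I_B$, so it is the pullback of a multilinear form $S$ in those views. Since $T\otimes S$ annihilates $L_{P'}$,

$$0=\langle T\otimes S,M\rangle=\int\frac{p^2h^2}{\prod_{j\in A\cup B}Z_j}\,d\mu.$$

Let $h$ run over a basis of such quadratic forms. By assumption, $p$ vanishes almost everywhere, and hence on the support. The forms $T$ generate the ideal of the multiview variety [1, Theorem 3.7], which proves the first claim.

For a non-ambiguous pair, the continuous function $P'\mapsto\operatorname{dist}(M,L_{P'})$ therefore vanishes only on the class of $P$. It differs from its empirical version by at most $\|\hat M-M\|$, which tends to zero in probability. Compactness gives the second claim. □

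The assumption on quadrics holds whenever $\mu$ gives no mass to algebraic curves or to planes containing six centers. Indeed, the quadratic forms through seven points form a space of dimension at least three. They can have a common factor only if that factor is a plane containing at least six of the points.

### 4.4 Inconsistency of all methods with fewer views

We first recall that additional views do not repair least squares. For affine cameras, the stacked tracks have covariance $\Lambda S\Lambda^T+\Sigma$. Here $\Lambda$ is the $2n\times3$ motion matrix, and $S$ and $\Sigma$ are the covariances of the scene and the noise. The least squares factorization [16] returns the three leading eigenvectors. Their span can converge to the range of $\Lambda$ only if that range is invariant under $\Sigma$.

Suppose that the noise is isotropic with a different variance in each view. An invariant subspace that projects onto every view is then all of $\mathbb R^{2n}$. Factorization is thus inconsistent for every $n$, which is the classical distinction between principal components and factor analysis [4].

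That failure can be avoided by changing the algorithm. The following ones cannot.

**Theorem 6**

1. *Let $n=2$ or $3$. For every configuration $P$ and every non-degenerate scene $\mu$, there are pairs $(P',\mu')$ indistinguishable from $(P,\mu)$, with $P'$ inequivalent to $P$ and arbitrarily close to it. The scenes $\mu$ and $\mu'$ have the same support.*
2. *Let $n=4$ or $5$. There is a pair $(P,\mu)$, with $\mu$ non-degenerate, for which the same conclusion holds.*
3. *Let $n=2$ or $3$, let $P$ be calibrated, and let $\mu$ be non-degenerate. Outside a null set of pairs $(P,M)$, there is an indistinguishable pair whose cameras are also calibrated and are not related to $P$ by a similarity.*

*Proof.* See Appendix C. □

Theorems 2, 4, and 6 together show that **an estimator consistent for all configurations and all non-degenerate scenes exists if and only if $n\ge6$.**

The example in part 2 has a simple description. Four cameras surround a solid scene, and a fifth looks down on it. Under suitable noise, no amount of data reveals whether the fifth camera has moved back and zoomed in.

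## 5 Efficiency

The linear estimator does not weight its equations optimally. We now show that, for small noise, exact consistency can be had with no first-order loss in variance.

Let $\theta$ be smooth local coordinates on the normal forms, with true value $\theta_0$. Write $x(\theta,X)\in\mathbb R^{2n}$ for the stacked exact track. Let $J=\partial x/\partial\theta$, and let $N$ be the orthogonal projection onto the complement of the range of $\partial x/\partial X$. Put $\mathcal I=E[J^TNJ]$.

Suppose that the stacked noise has conditional covariance $\sigma^2\Sigma(X)$. Linearizing bundle adjustment gives the familiar covariance $\sigma^2V_0/m$, where

$$V_0=\mathcal I^{-1}E[J^TN\Sigma NJ]\,\mathcal I^{-1}. \tag{10}$$

When $\Sigma$ is the identity, this is $\sigma^2\mathcal I^{-1}/m$, the Cramér–Rao bound of geometric fitting [10].

Let $r(\theta,y)$ be the vector formed by the residuals $y_2^TFy_1$ and $y_j\times P_jY_w(y_1,y_2)$, for $j\ge3$ and $w$ in the standard basis. At the exact track $x(\theta,X)$, define

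$$R=\partial r/\partial y,\qquad S=\partial r/\partial\theta,\qquad G(\theta,X)=S^T(RR^T)^+,$$

where $+$ denotes the pseudoinverse.

For each component $r_k$, fix two views that it does not involve. Let $\hat X_k(\theta,y)$ be a unit vector minimizing the sum of $\|y_j\times P_jX\|^2$ over those two views. With $G_k$ denoting the $k$th column of $G$, set

$$\psi(\theta,y)=\sum_kG_k(\theta,\hat X_k)\,r_k(\theta,y). \tag{11}$$

The *refined estimator* $\tilde\theta$ is a root of $\sum_i\psi(\theta,y_i)=0$ within distance $m^{-1/3}$ of the linear estimate. If there is no such root, it is the linear estimate itself. The equation does not depend on the choice of coordinates, and the refined estimator is consistent whenever the linear one is.

**Theorem 7** *Let $n\ge6$. Assume that $\mu$ is non-degenerate and that its support misses every line joining two centers. Let the tracks be identically distributed, with admissible noise $\varepsilon=\sigma\xi$. Assume that $\xi$ is bounded, with a conditional distribution that does not depend on $\sigma$ and has covariance $\Sigma(X)$. Then, for every sufficiently small fixed $\sigma$,*

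$$\sqrt m\,(\tilde\theta-\theta_0)\ \Rightarrow\ \mathcal N(0,V_\sigma),\qquad V_\sigma=\sigma^2V_0+O(\sigma^3).$$

*Proof.* See Appendix D. □

The limit is centered exactly at the true cameras. Only its covariance is expanded in $\sigma$.

## 6 Conclusion

We have determined how many uncalibrated views are needed to average out independent zero-mean noise of unknown distribution. The moment tensor is the only information that survives all such noise. For scenes not on a cubic surface, it never determines two or three cameras, it generically determines four or five, and it always determines six or more. In the last case, a linear algorithm converges at the rate $m^{-1/2}$.

For the design of algorithms, the analysis suggests that the weight of a residual should be computed from views that do not enter the residual. Theorem 7 shows that, for small noise, this rule costs nothing to first order.

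The results are theoretical, and we have not evaluated the estimators on images. Gross mismatches with nonzero mean, and tracking errors that accumulate across frames, lie outside the noise model. For calibrated cameras, the positive results apply unchanged, but we have not determined whether four or five views already suffice for every non-degenerate scene.

## A Proof of Theorem 3

Each kernel condition in Definition 2 says that a sum of squared minors is nonzero. Substitute

$$M=\sum_{i=1}^ks_i\bigotimes_jP_jX_i,\qquad k\ge8.$$

It suffices to show that each resulting polynomial in the $s_i$ and $X_i$ is nonzero, since their product is then nonzero too. Discarding a view from $B$ can only enlarge a kernel, so we may use four views in each map.

*Step 1: The map (5).* Take eight generic points with nonzero weights, and set any other weights to zero. Evaluation at these points is an isomorphism onto $\mathbb R^8$ from both $I_A$ and $I_B$. The pullback $Q$ of a null vector satisfies $\sum_is_iQ(X_i)q(X_i)=0$ for all $q\in I_B$. Thus $Q(X_i)=0$ for all eight points, and $Q=0$.

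*Step 2: The map (7).* Now $B$ is a single view. With $\ell_1,\ell_2$ as in Theorem 2, put $\mathcal U=\ell_1I_B+\ell_2I_B$. The two summands can share only multiples of $\ell_1\ell_2$, so $\dim\mathcal U\ge5$.

Take six generic points with nonzero weights. Any five of their evaluations are independent on $\mathcal U$. There is therefore at most one relation among the six evaluations, up to scale, and such a relation has no zero coefficient.

For a null vector $\Pi$, the vector $W=P_jX\times\Pi X$ satisfies

$$\sum_is_iq(X_i)W(X_i)=0\qquad(q\in\mathcal U).$$

Consequently $W(X_i)=\alpha_iW_0$ for one vector $W_0$, possibly zero, and nonzero scalars $\alpha_i$. But $W(X_i)$ is orthogonal to $P_jX_i$, and these six vectors span $\mathbb R^3$. Hence $W_0=0$.

Thus $\Pi X_i$ is parallel to $P_jX_i$ at six generic points. These are the usual linear resection equations, whose solutions are the multiples of $P_j$ [8, Chapters 7 and 22]. □

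## B Proof of Theorem 4

*Step 1: The estimator is stable near a regular tensor.* We show that there are $\rho,C_1>0$ such that

$$\|\hat M-M\|\le\rho\quad\Longrightarrow\quad d(\hat P,P)\le C_1\|\hat M-M'\|\quad\text{for all }M'\in L_P. \tag{12}$$

We use the following consequence of the singular value decomposition. Suppose that the second smallest singular value of a map $\Phi$ is at least $\gamma>0$, and let $\hat f$ be a unit right singular vector for the smallest one. Then every unit vector $f$ satisfies

$$\min_\pm\|\hat f\pm f\|\le\sqrt2\,\|\Phi f\|/\gamma. \tag{13}$$

For small $\rho$, regularity and the selection rule give such a lower bound for the map chosen in Stage 1. This map is linear in the tensor, and it annihilates the true $F$ when the tensor is $M'$. By (13), the error in $F$ is $O(\|\hat M-M'\|)$, up to sign. Since $F$ has rank two, the errors in $e$ and $P_2$ have the same order.

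Taking $M'=M$ shows that the maps in Stage 3 are within $O(\rho)$ of their true values. Their second smallest singular values are therefore bounded below. For general $M'$, they send the true $P_j$ to vectors of norm $O(\|\hat M-M'\|)$, so (13) applies again. Restoring the numbering changes the normal form by a locally smooth map. This proves (12).

*Step 2: The empirical tensor concentrates.* Take $M'=m^{-1}\sum_i\bigotimes_jx_j(X_i)$, which belongs to $L_P$. Conditional independence gives

$$E\Big[\big\|\textstyle\bigotimes_jy_{ij}\big\|^2\,\Big|\,X_i\Big]=\prod_j\Big(\|x_j(X_i)\|^2+E[\|\varepsilon_{ij}\|^2\mid X_i]\Big).$$

Both $\hat M-M$ and $\hat M-M'$ are averages of independent terms of mean zero. Hence

$$E\|\hat M-M\|^2\le\frac{(b^2+\sigma^2)^n}{m},\qquad E\|\hat M-M'\|^2\le\frac{(b^2+\sigma^2)^n-b^{2n}}{m}.$$

Markov's inequality and (12) now give (9). □

## C Proof of Theorem 6

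By Theorem 1, we must construct two pairs with the same tensor. The following lemma reduces this to a linear condition.

**Lemma 2** *Suppose that no nonzero form of degree $n$ vanishes on the support of $\mu$. Let $P^\tau\to P$ as $\tau\to0$, and suppose that $M(P,\mu)\in L_{P^\tau}$. Then, for small $\tau$, there is a scene $\mu^\tau$ with the same support such that $M(P^\tau,\mu^\tau)=M(P,\mu)$.*

*Proof.* Choose multilinear forms $T_1,\dots,T_s$ whose pullbacks are a basis of $I_{\{1,\dots,n\}}$. Let $\phi_a^\tau(X)$ be the value of $T_a$ on the exact track of $X$ under $P^\tau$, with $P^0=P$. The functions $\phi_a^0$ are independent in $L^2(\mu)$, and $\phi_a^\tau\to\phi_a^0$ uniformly on the support. The linear system

$$\int\phi_a^\tau\Big(1+\sum_k\beta_k\phi_k^0\Big)d\mu=\int\phi_a^0\,d\mu\qquad(a=1,\dots,s)$$

has a matrix tending to an invertible Gram matrix, and its solution $\beta$ tends to zero. For small $\tau$, the measure $d\mu^\tau=(1+\sum_k\beta_k\phi_k^0)\,d\mu$ is therefore positive, with the same support and with positive depths.

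Both tensors lie in $L_{P^\tau}$, which has dimension $s$. The $T_a$ are independent functionals on this space and agree on the two tensors. Thus the tensors are equal. Their last entries show that $\mu^\tau$ has mass one. □

*Step 1: Three views.* Let $P^\tau=(P_1,P_2,P_3+\tau D)$, where $Dc_1=0$. Such matrices $D$ form a space of dimension nine.

Let $T$ annihilate $L_{P^\tau}$. Write $T(P_1X,P_2X,y_3)=q(X)\cdot y_3$, where $q$ is a vector of quadratic forms vanishing at $c_1,c_2$. Then $q\cdot P_3^\tau X=0$. The relations among three independent linear forms are generated by the Koszul relations, so

$$q=\Lambda X\times P_3^\tau X$$

for a $3\times4$ matrix $\Lambda$.

For $j=1,2$, the vector $\Lambda c_j$ is a multiple of $P_3^\tau c_j\ne0$. Subtracting a multiple of $P_3^\tau$ from $\Lambda$, we may therefore assume that

$$\Lambda c_2=0,\qquad \Lambda c_1\in\operatorname{span}(P_3c_1).$$

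These conditions define a seven-dimensional space that depends on neither $D$ nor $\tau$. Moreover,

$$\langle T,M\rangle=\tau\int\frac{\det(\Lambda X,DX,P_3X)}{Z_1Z_2Z_3}\,d\mu.$$

Requiring this to vanish for all such $\Lambda$ imposes seven homogeneous linear equations on the nine parameters of $D$. Choose a nonzero solution. Then $M\in L_{P^\tau}$ for all small $\tau$, and Lemma 2 applies.

If $P^\tau$ were equivalent to $P$, then $P_3+\tau D$ would be proportional to $P_3$. Evaluation at $c_1$ shows that the factor would be one. This is impossible for $\tau\ne0$.

*Step 2: Two views.* Put $e=P_2c_1$ and fix a vector $a$ not parallel to $e$. Let $P_2^\tau X=P_2X+\tau u(X)a$, with $u\in I_{\{1\}}$. The same Koszul argument shows that the epipolar form of $P^\tau$ has, under $P$, a pullback that is a nonzero multiple of

$$\tau\,u(X)\det(e,a,P_2X).$$

Since $I_{\{1\}}$ has dimension three, we can choose $u\ne0$ so that the integral (4) of this form vanishes. Then $M\in L_{P^\tau}$. The pullback is nonzero, so $P^\tau$ is inequivalent to $P$. Lemma 2 completes part 1.

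*Step 3: A family of five cameras.* Write world points as $(a,b,z,1)$, and let $K$ be the open cube $|a|,|b|,|z|<1$. Place cameras 1 to 4 at $(\pm1,0,0)$ and $(0,\pm1,0)$, looking at the origin. Their depths $1\mp a$ and $1\mp b$ are positive on $K$. For $0\le\tau<1$, define

$$P_5^\tau X=(a,\ -b,\ 1-z+\tau v),\qquad v=z-\tfrac12,$$

and put $P=P^0$. For $\tau>0$, the configuration $P^\tau$ is inequivalent to $P$.

Let $\Gamma$ be the part of $K$ on which $v=0$ or $a=b=0$. This union of a plane and a line is a classical critical set for resection [8]. All the cameras $P_5^\tau$ give the same images on it. The space

$$L_\Gamma=\operatorname{span}\Big\{\bigotimes_jP_jX:X\in\Gamma\Big\}$$

is therefore contained in every $L_{P^\tau}$.

*Step 4: A solid scene whose tensor lies in $L_\Gamma$.* Let $\mathcal C$ be the convex cone generated by $\bigotimes_jP_jX$ for $X\in K$. It spans $L_P$. We claim that $L_\Gamma$ meets the interior of $\mathcal C$ relative to $L_P$.

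Otherwise, a separating hyperplane gives a nonzero pullback $p$ of degree five that is nonnegative on $K$ and zero on $\Gamma$. Like every pullback, it vanishes at the centers. Since $p$ does not change sign across the plane $v=0$, we have $p=v^2g$ with $g$ of degree at most three.

The polynomial $g$ is nonnegative on $K$. It vanishes on the $z$-axis and at the first four centers. Its gradient also vanishes on the axis, because the points of the axis in $K$ are minima. Hence

$$g=g_2(a,b)+z\,h_2(a,b)+g_3(a,b),$$

where the subscripts give the degrees of homogeneous forms.

Now $g(a,b,z)+g(-a,-b,-z)=2g_2(a,b)$. Thus $g_2$ is positive semidefinite and vanishes at $(1,0)$ and $(0,1)$, so $g_2=0$. It follows that $g$ is odd. Being nonnegative on the cube, it is zero. This contradiction proves the claim.

Choose $M_0\in L_\Gamma$ in the relative interior of $\mathcal C$, and let $\lambda$ be uniform on a closed ball in $K$. For small $s>0$, the tensor $M_0-sM(P,\lambda)$ belongs to $\mathcal C$. Hence $M_0$ is the tensor of $s\lambda$ plus finitely many positive point masses in $K$.

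Normalizing this measure gives a scene $\mu$ whose support contains a ball, with $M(P,\mu)\in L_\Gamma\subset L_{P^\tau}$. Lemma 2 proves part 2 for five views. Deleting camera 4 from both pairs proves it for four views.

*Step 5: Calibrated cameras.* Calibrated configurations modulo similarity form an analytic manifold of dimension $6n-7$. By Lemma 1, the pairs $(P,M)$ with $M\in L_P$ form an analytic manifold of dimension $5+8=13$ for $n=2$, and $11+17=28$ for $n=3$. These numbers exceed $3^n$.

The analytic map $(P,M)\mapsto M\in\mathbb R^{3^n}$ has locally constant rank outside a null set. This set is invariant under rescaling of $M$, so it remains null when the last entry of $M$ is fixed at one. Through every other point, the constant rank theorem gives a curve along which $M$ is fixed and $P$ varies. Lemma 2 applied to this curve proves part 3. □

## D Proof of Theorem 7

*Step 1: The weights are smooth.* Away from the baselines, $\partial x/\partial X$ has rank three. Differentiating $r(\theta,x(\theta,X))=0$ gives

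$$R\,\partial x/\partial X=0,\qquad S=-RJ.$$

The epipolar residual has a nonzero derivative in $y_2$, because $Fx_1$ is a nonzero line through the finite point $x_2$. By (6), the residuals of each view $j\ge3$ have a derivative of rank two in $y_j$. The block triangular form of $R$ gives rank at least $2n-3$, and the first identity gives equality.

The pseudoinverse in $G$ is therefore smooth. Also $N=R^T(RR^T)^+R$, so

$$GR=-J^TN,\qquad GS=J^TNJ. \tag{14}$$

Each triangulation has a simple zero singular value on exact data, so $\hat X_k$ is locally smooth as a projective point. By compactness, $\psi$ and its first two derivatives are bounded for $\theta$ near $\theta_0$ and $y$ near the exact tracks. For small $\sigma$, all observations lie in this region.

*Step 2: The matrix $\mathcal I$ is invertible.* Suppose that $\mathcal I t=0$. Then $NJt=0$ on the support, so $Jt=-(\partial x/\partial X)\dot X$ for a bounded vector field $\dot X$.

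Move the cameras to $\theta_0+st$ and each point by $s\dot X$. The tracks, and hence the tensor, change by $O(s^2)$. The new tensor is regular for small $s$, because regularity is an open condition. Applied to this tensor, the linear estimator returns $\theta_0+st$. By (12), its output is within $O(s^2)$ of $\theta_0$. Thus $t=0$.

*Step 3: The estimating equation is exactly unbiased.* At $\theta_0$, and conditionally on $X$, the two factors in each term of (11) depend on disjoint views and are independent. The factor $r_k$ is multilinear and vanishes on the exact track, so its conditional mean is zero. Hence $E\psi(\theta_0,y)=0$.

*Step 4: The limit distribution.* Taylor expansion and (14) give, uniformly over the observations,

$$\psi(\theta_0,y)=-\sigma J^TN\xi+O(\sigma^2),\qquad \partial_\theta\psi(\theta_0,y)=J^TNJ+O(\sigma).$$

The matrix $A_\sigma=E\,\partial_\theta\psi(\theta_0,y)=\mathcal I+O(\sigma)$ is therefore invertible for small $\sigma$.

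Apply the uniform law of large numbers to $\partial_\theta\psi$, followed by the inverse function theorem. With probability tending to one, the empirical equation has exactly one root $\theta_m$ in a fixed neighborhood of $\theta_0$, and

$$\sqrt m\,(\theta_m-\theta_0)=-A_\sigma^{-1}\frac1{\sqrt m}\sum_i\psi(\theta_0,y_i)+o_p(1).$$

By Theorem 4, this root is within $O_p(m^{-1/2})$ of the linear estimate. It thus equals $\tilde\theta$ with probability tending to one. The central limit theorem gives the stated limit, with

$$V_\sigma=A_\sigma^{-1}E[\psi\psi^T]A_\sigma^{-T}=\sigma^2V_0+O(\sigma^3).$$

□
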